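# Tight Bounds on Zero-Error Random Access in Coded Composite DNA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position of a combinatorial composite DNA strand stores $\omega$ out of $q$ letters, and a read reveals one of them. Cohen and Yaakobi showed that retrieving one of $k$ uncoded strands of length $\ell$ takes $kE(\ell,\omega)$ reads on average, where $E(\ell,\omega)=\log_b\ell+O(1)$ and $b=\omega/(\omega-1)$. This paper determines how far arbitrary codes over the same composite alphabet can lower this cost. We fix $q>\omega\ge2$ and assume noiseless uniform sampling and zero-error retrieval. Without redundancy, $kE(\ell,\omega)$ is exactly optimal if $\omega=2$, if $q=4$, or if $\ell$ is large enough. Suppose next that at most $N$ files, each fitting in one strand, are encoded into $N$ strands with $\rho$ redundant symbols per strand. Then the optimal cost is $N\big(\log_b\frac{\ell}{\rho+1}+O(1)\big)$. For files that span several strands, we find the optimal cost to first order as the rate tends to one and the file length grows, and we locate a phase transition in the file size.

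## I. Introduction

Synthesis is the most expensive step of storing data in DNA. *Composite DNA* [2], [3] stores more information per synthesis cycle by placing a mixture of letters at each position. In its combinatorial form [4], a symbol is an equal mixture of $\omega$ out of $q$ letters. For example, a read of the symbol $\{\mathsf A,\mathsf G\}$ shows either $\mathsf A$ or $\mathsf G$. The saving is therefore paid for in sequencing, since each strand has to be read many times.

Preuss et al. [5] analyzed the probability of decoding from a given number of reads. Cohen and Yaakobi [1] computed the expected number $E(\ell,\omega)$ of reads that recover a strand of length $\ell$, and the expected number $E(\ell,\omega;r)$ that recover $r$ of its positions. They also proved that random access to one of $k$ uncoded strands costs $kE(\ell,\omega)$ reads. These values describe decoders that wait for complete symbols. Sokolovskii et al. [6] found the capacity for a fixed number of reads and showed that incomplete symbols are useful. Codes against a bounded number of missing letters are studied in [7].

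For ordinary DNA, coding across strands lowers the cost of random access, and its limits are the subject of [8]–[11]. There a read reveals a whole strand, so those bounds do not capture the factor $\log\ell$. The capacity in [6] constrains the decoding of the entire message, but one file might be decodable much earlier. We know of no previous lower bound for random access with general codes in the composite model.

This work gives three such bounds, each with a matching scheme. The encoder may mix the files in any way, and the decoder may use every letter it has seen.

1. Without redundancy, no encoding improves on $kE(\ell,\omega)$, even for a single file. We prove this for $\omega=2$, for $q=4$, and for all other alphabets when $\ell\ge\ell_0(q,\omega)$. In the remaining cases we prove only that the gain is at most $\omega-1$ reads per strand.
2. For at most $N$ files in $N$ strands, each file no larger than a strand, we find the optimal cost at every redundancy. The error is a number of reads per strand that depends only on $q$ and $\omega$.
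3. For long files of $g$ strands each, at rate tending to one, encoding every file separately is optimal to first order. The leading coefficient grows with $g$ from $1/\ln b$ to $\omega$, which it reaches at an explicit threshold.

The first proof is in the spirit of isoperimetric inequalities for subcubes [12]. The second adapts the converse for degraded broadcast channels [13] to random decoding times. It uses an entropy inequality of hypercontractive type [14] and the argument behind Shearer's inequality [15]. The transition in the third result is analogous to freezing in the random energy model [16].

Section II defines the model. Sections III, IV and V prove the three results in order. Three technical proofs are deferred to the appendices.

## II. The Coded Composite DNA Channel

Fix $q>\omega\ge2$. Let $\Sigma$ be the set of $\omega$-subsets of $[q]=\{1,\dots,q\}$, and denote
$$Q\triangleq|\Sigma|=\binom q\omega\ge3,\qquad b\triangleq\frac{\omega}{\omega-1}.$$
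The constants $c,C,K>0$, and those in $O(1)$, depend only on $q$ and $\omega$. The values of $c$ and $C$ may change from line to line. Entropies are in nats.

An *$(N,\ell;k,M)$-code* $\mathcal C$, with $M\ge2$, is an injective map from $[M]^k$ to $(\Sigma^\ell)^N$. It encodes a uniformly random vector of *files* $U=(U_1,\dots,U_k)$ into an array $X$ of $N$ strands. We define its *relative redundancy* $\delta$, its *redundancy per strand* $\rho$, and a parameter $\eta$ by
$$M^k=Q^{(1-\delta)N\ell},\qquad \rho\triangleq\delta\ell,\qquad \eta\triangleq\delta+\frac{k}{N\ell}.$$

Reads are generated as in [1]. Each read selects a uniformly random strand. It returns the label of that strand and, independently for each position, a uniformly random letter of the symbol stored there. File $i$ is *recovered* once all messages consistent with the reads have the same $i$-th entry.

Let $\mathrm{RA}_i(\mathcal C)$ be the expected number of reads until file $i$ is recovered, and let $\mathrm{RA}(\mathcal C)$ be its average over $i$.

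**Example 1.** Let $q=4$, $\omega=2$ and $N=k=\ell=1$. An uncoded symbol requires $E(1,2)=3$ reads on average. For the code $\{\{\mathsf A,\mathsf C\},\{\mathsf G,\mathsf T\}\}$ one read suffices, although it never shows a complete symbol.

**Problem 1.** Given $N,\ell,k,M$, determine the minimum $\mathrm{RA}^*$ of $\mathrm{RA}(\mathcal C)$ over all $(N,\ell;k,M)$-codes.

We work in continuous time, where the strands are read according to independent Poisson processes of rate one. The collection $S$ of these processes is called the *schedule*. Let $T_i$ be the time at which file $i$ is recovered. The gaps between reads have mean $1/N$ and are independent of the sequence of reads. Hence
$$\mathrm{RA}_i(\mathcal C)=N\,\mathbf E[T_i].$$
We write $\pi_n(t)=e^{-t}t^n/n!$, and note that $\int_0^\infty\pi_n(t)\,dt=1$.

Let $c_n(j)$ be the probability that $j$ specified letters of a symbol all appear in $n$ reads, and let $p_n=c_n(1)=1-b^{-n}$. By [1],
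$$E(\ell,\omega)=\sum_{n\ge0}\big(1-c_n(\omega)^\ell\big).\tag{1}$$
The following properties are proved in Appendix A.

**Lemma 1.** For $1\le j\le\omega$:

- (a) $c_n(j)\le p_n^j$;
- (b) $c_n(j)\le c_{n+\omega-j}(\omega)^{j/\omega}$;
- (c) $1-c_n(j)=(j+o(1))b^{-n}$ as $n\to\infty$.

## III. The Random Access Problem without Redundancy

In this section $N=k$ and $M=Q^\ell$, so $X$ is uniform over all arrays. The value of $U_i$ partitions the arrays into $M$ *cells* of equal size. File $i$ is recovered exactly when the set of arrays consistent with the reads lies in one cell. We bound the probability of such a containment for a position, then for a strand, and then for the array.

Denote by $\mu(A)$ the density of a subset $A$ in its ambient finite set. The first lemma passes from factors to products.

**Lemma 2.** Let $p\ge1$. Let $B_1,B_2$ be independent nonempty random subsets of two finite sets, such that $\mathbf P[B_j\subseteq A]\le\alpha_j\mu(A)^p$ for all $A$ and $j=1,2$. Then $\mathbf P[B_1\times B_2\subseteq A]\le\alpha_1\alpha_2\mu(A)^p$ for all subsets $A$ of the product.

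*Proof.* Let $f(x)$ be the density of the section of $A$ at $x$, and let $h(u)=\mu(\{f>u\})$. Conditioning on $B_1$ gives
$$\mathbf P[B_1\times B_2\subseteq A]\le\alpha_2\,\mathbf E\min_{x\in B_1}f(x)^p\le\alpha_1\alpha_2\int_0^1pu^{p-1}h(u)^p\,du.$$
Since $h$ is nonincreasing, $uh(u)\le\int_0^uh$. The last integral is therefore at most $(\int_0^1h)^p=\mu(A)^p$. ∎

Let $B_n\subseteq\Sigma$ be the set of symbols consistent with $n$ reads of a uniformly random symbol. The symbols that contain $j$ given letters have density
$$\mu_j\triangleq\prod_{s=0}^{j-1}\frac{\omega-s}{q-s}.$$
The next lemma shows that these families are extremal. Its proof is in Appendix A.

**Lemma 3.** Let $F\subseteq\Sigma$ have density $\mu_j^{1-\phi}\mu_{j+1}^{\phi}$, where $0\le j<\omega$ and $0<\phi\le1$. Then
$$\mathbf P[B_n\subseteq F]\le\mu(F)\,c_n(j)^{1-\phi}c_n(j+1)^\phi .$$

The factors of $\mu_j$ strictly decrease and $\mu_\omega=1/Q$. Hence $\log_Q(1/\mu_j)<j/\omega$ for $0<j<\omega$. Call a sequence $0=\gamma_0<\dots<\gamma_\omega=1$ *admissible* if
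$$\log_Q(1/\mu_j)\le\gamma_j\le j/\omega\quad\text{for all }j.$$
Given such a sequence, let $\Psi_n:[0,1]\to[-\infty,0]$ be the least concave function with $\Psi_n(\gamma_j)\ge\ln c_n(j)$ for all $j$. It is nonincreasing. Up to $\gamma_{\min(n,\omega)}$ it is affine between consecutive points $\gamma_j$, and beyond that it equals $-\infty$. By Lemma 1(a),
$$e^{\Psi_n(\gamma)}\le p_n^{\omega\gamma}\qquad(0<\gamma\le1).\tag{2}$$

The following lemma reduces the problem to $\omega$ inequalities that do not involve the code.

**Lemma 4.** Fix an admissible sequence, a time $t>0$, and $a\in(0,1]$. Suppose that
$$\sum_{n\ge0}\pi_n(t)\,e^{\ell\Psi_n(\gamma)}\le a^{\gamma}\tag{3}$$
for $\gamma=\gamma_1,\dots,\gamma_\omega$. Then $\mathbf P[T_i\le t]\le a$ for every code without redundancy and every $i$.

*Proof.* Inequality (3) is trivial at $\gamma=0$, and Hölder's inequality extends it to all $\gamma\in[0,1]$.

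Consider a line $\gamma\mapsto\alpha-\theta\gamma\ln Q$, with $\theta\ge0$, that lies above $\Psi_n$. Admissibility gives $c_n(j)\le e^\alpha\mu_j^\theta$ for all $j$. By Lemma 3,
$$\mathbf P[B_n\subseteq F]\le e^\alpha\mu(F)^{1+\theta}\quad\text{for all }F\subseteq\Sigma.$$

Let $A\subseteq\Sigma^\ell$ have density $Q^{-\gamma\ell}$. Given $n$ reads of a strand, its positions are independent. Apply Lemma 2 to them and take the infimum over the lines above $\Psi_n$. The set of consistent strands then lies in $A$ with probability at most $\mu(A)e^{\ell\Psi_n(\gamma)}$. By (3), at time $t$ this probability is at most
$$\mu(A)a^\gamma=\mu(A)^{1+\theta'},\qquad\theta'=-\tfrac1\ell\log_Qa\ge0.$$

Different strands are independent at time $t$, so Lemma 2 applies again. The consistent arrays lie in a given cell with probability at most $M^{-1-\theta'}=a/M$. Summing over the $M$ cells completes the proof. ∎

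We can now compare every code with uncoded storage.

**Theorem 1.** Let $N=k$ and $M=Q^\ell$. For every code $\mathcal C$ and every file $i$,
$$\mathrm{RA}_i(\mathcal C)\ge k\sum_{n\ge0}\big(1-(1-b^{-n})^{\omega\ell}\big)\ge k\big(E(\ell,\omega)-\omega+1\big).$$
Moreover, there is $\ell_0=\ell_0(q,\omega)$ such that if $\omega=2$, or $q=4$, or $\ell\ge\ell_0$, then
$$\mathrm{RA}_i(\mathcal C)\ge kE(\ell,\omega).$$
In these cases $\mathrm{RA}^*=kE(\ell,\omega)$.

*Proof.* By (2) and Jensen's inequality, (3) holds with $a=\sum_n\pi_n(t)p_n^{\omega\ell}$. Integrating $1-a$ over $t$ gives the first inequality. The second follows from (1), since $c_{n+\omega-1}(\omega)\ge p_n^\omega$ by Lemma 1(b).

For the exact bound, write $\pi_n=\pi_n(t)$, $a_j=\sum_n\pi_nc_n(j)^\ell$ and $a=a_\omega$. By (1), $\int_0^\infty(1-a)\,dt=E(\ell,\omega)$, and uncoded storage attains this value. Inequality (3) is an equality at $\gamma=1$. It remains to verify it at $\gamma_j$ for $0<j<\omega$.

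Number the letters of each stored symbol by $1,\dots,\omega$, so that a read of a strand is a word in $[\omega]^\ell$. The events that the different words have been read by time $t$ are independent. For $J\subseteq[\omega]$, consider the event that the letters numbered by $J$ have appeared at every position. It is increasing and has probability $a_{|J|}$. Increasing events of independent variables are positively correlated by Harris's inequality [17]. Therefore
$$a_ja_{j'}\le a_{j+j'}\qquad(j+j'\le\omega).\tag{4}$$

*Case $\omega=2$.* Take $\gamma_1=1/2$. By (2) and (4), the left side of (3) is at most $a_1\le a^{1/2}$.

*Case $q=4$, $\omega=3$.* Here $\mu_1=3/4$ and $\mu_2=1/2$, so we may take $\gamma_1=1/3$ and $\gamma_2=1/2$. We have $c_n(2)\le c_n(1)^2$. For $n\ge1$, inclusion–exclusion gives
$$c_n(2)^2-c_n(1)c_n(3)=9^{-n}(4^n+1-3^n-2^n)\ge0.$$
Thus the piecewise linear function through the points $(j/3,\ln c_n(j))$ is concave. It is also nonincreasing, so it lies above $\Psi_n$. At $\gamma_1$, the left side of (3) is at most $a_1\le a^{1/3}$. At $\gamma_2$, the Cauchy–Schwarz inequality and (4) bound it by
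$$\sum_n\pi_n\big(c_n(1)c_n(2)\big)^{\ell/2}\le\sqrt{a_1a_2}\le a^{1/2}.$$

*Case $\ell\ge\ell_0$.* Take $\gamma_j=\log_Q(1/\mu_j)$, and let $\epsilon=\min_{0<j<\omega}(j/\omega-\gamma_j)>0$. By Lemma 1(c), $\ln c_n(j)/\ln c_n(\omega)\to j/\omega$. Hence there is $n_0=n_0(q,\omega)\ge\omega$ such that
$$\Psi_n(\gamma)=\gamma\ln c_n(\omega)\qquad(n\ge n_0).\tag{5}$$
Fix $\gamma\in\{\gamma_1,\dots,\gamma_{\omega-1}\}$. The term $n=0$ in (3) vanishes. We treat small and large times separately.

First let $t\le1$, and note that $a\le1-\pi_0\le t$. Let $1\le n<n_0$ and $1\le j\le\min(n,\omega-1)$, and put $n'=n+\omega-j$. Then $n\ge n'j/\omega$, so Lemma 1(b) gives
$$\pi_nc_n(j)^\ell\le\big(t^{n'}c_{n'}(\omega)^\ell\big)^{j/\omega}\le(e\,n'!\,a)^{j/\omega}\le Ct^\epsilon a^{\gamma_j}.$$
The final bound also holds for $j=0$, as $\pi_n\le t$. For $j=\omega$ we have $\pi_nc_n(\omega)^\ell\le a$.

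A finite value $\Psi_n(\gamma)$ is a convex combination $\sum_jw_j\ln c_n(j)$ with $\sum_jw_j\gamma_j=\gamma$. In particular $w_\omega\le\gamma$. When $Ct^\epsilon\le1$, it follows that
$$\pi_ne^{\ell\Psi_n(\gamma)}\le(Ct^\epsilon)^{1-\gamma}a^\gamma\qquad(n<n_0).$$
By (5) and Hölder's inequality, the terms with $n\ge n_0$ sum to at most $t^{1-\gamma}a^\gamma$. So (3) holds for all $\ell$ when $t$ is below some $t_0(q,\omega)>0$.

Now let $t\ge t_0$. The probability $a$ increases with $t$, so $a\ge\pi_n(t_0)c_n(\omega)^\ell$ for every $n$. Hence $a^{1/\ell}\to1$ as $\ell\to\infty$, uniformly in $t\ge t_0$. For large $\ell$ and all $n<n_0$, (2) then gives
$$e^{\ell\Psi_n(\gamma)}\le p_{n_0}^{\omega\gamma\ell}\le(1-\gamma)a^\gamma.$$
For $n\ge n_0$ we use (5) and the concavity of $x^\gamma$. In both ranges,
$$e^{\ell\Psi_n(\gamma)}\le a^\gamma\Big(1-\gamma+\gamma\,\frac{c_n(\omega)^\ell}{a}\Big).$$
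Averaging with the weights $\pi_n$ yields (3). ∎

## IV. Optimal Random Access with Redundancy

We now allow arbitrary parameters. For the lower bound we give the decoder extra information.

Order the $N\ell$ positions, and let $n_v(t)$ be the number of reads of the strand of position $v$ by time $t$. Independently at each position, choose a uniformly random *hidden letter* $L_v\in X_v$, and reveal the other letters in advance. Let $G_v$ be the index of the first read of that strand which shows $L_v$. The variables $G_v$ are independent of each other and of $(U,L,S)$, and $\mathbf P[G_v>n]=b^{-n}$. Denote
$$Z_v\triangleq(X_v,L_v,G_v),\qquad Y_{v,s}\triangleq\begin{cases}Z_v,&G_v\le n_v(s),\\X_v\setminus\{L_v\},&\text{otherwise.}\end{cases}$$
Let $\tau_i$ be the first integer time $s\ge0$ at which the letters known from $Y_s=(Y_{v,s})_v$ determine $U_i$. Then $\tau_i\le\lceil T_i\rceil$.

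The *reference law* of $Z_v$ is its law when $X_v$ is uniform on $\Sigma$. It induces reference laws of $X_v$ and $Y_{v,s}$, and for several positions we take the product. We write $D(V|A)$ for the expected divergence of the conditional law of $V$ given $A$ from the reference law. If $A$ is a function of $A'$, then
$$D(V|A')-D(V|A)=I(A';V|A).$$
The law of $Z_v$ given $X_v$ does not depend on the code. Hence
$$D(Z_v|A)-D(X_v|A)=I(A;Z_v|X_v).\tag{6}$$

The next lemma shows that information about a position cannot be fully captured both by its symbol and by its observation.

**Lemma 5.** There is a constant $K$ such that, for every fixed schedule and every discrete random variable $A$,
$$D(Z_v|A)\le Kb^{n_v(s)}\big(2D(Z_v|A)-D(Y_{v,s}|A)-D(X_v|A)\big).$$

*Proof.* Fix a value of $A$ and omit the indices. Let $\Delta$ be the expression in parentheses. Let $f,f_X,f_Y$ be the square roots of the densities of $Z,X,Y$ with respect to their reference laws. Expectations in this proof are under the reference law.

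The difference $D(Z)-D(X)$ is the divergence between the densities $f^2$ and $f_X^2$. Divergence dominates squared Hellinger distance, so this difference is at least $\mathbf E(f-f_X)^2$. The same holds for $Y$. Hence $\Delta\ge\frac12\mathbf E(f_X-f_Y)^2$.

The event $G>n$ is independent of $(X,L)$, and on it $f_Y$ is a function of $X\setminus\{L\}$. Therefore
$$\Delta\ge\tfrac12b^{-n}\,\mathbf E\operatorname{Var}\big(f_X\mid X\setminus\{L\}\big)\ge cb^{-n}\operatorname{Var}(f_X).$$
For the last step, any two symbols are connected by exchanges of single letters. So the expected conditional variance is a quadratic form on $\mathbb R^\Sigma$ that vanishes only on constants.

Since $f_X\le\sqrt Q$, we have $D(X)\le\operatorname{Var}(f_X^2)\le4Q\operatorname{Var}(f_X)$. Finally, $D(Z)\le D(X)+\Delta$. ∎

The recovery times depend on the randomness of the reads, so conditioning on them changes the channel. The following lemma bounds this effect by a constant per file.

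**Lemma 6.** For every code and every $i$, $H(\tau_i\mid U,S)\le C$.

*Proof.* Condition throughout on a value of $U$. Let $\sigma_v(s)=L_v$ if $G_v>n_v(s)$, and let $\sigma_v(s)$ be blank otherwise. Then $\tau_i\le s$ exactly when $\sigma(s)$ belongs to a fixed set $\mathcal G$, which is closed under blanking entries. Denote
$$\Lambda_s=-\ln\mathbf P[\tau_i\le s\mid S].$$
This depends only on the schedule $S_{\le s}$ up to time $s$. We claim that, for integers $h\ge0$,
$$\mathbf E[\Lambda_{s+h}\mid S_{\le s}]\le e^{-h/\omega}\Lambda_s.\tag{7}$$

Assume that $\Lambda_s<\infty$. Given $S$, the law $P$ of $\sigma(s)$ is a product law. Let $\nu$ be $P$ conditioned on $\mathcal G$. The chain rule writes $\Lambda_s=D(\nu\|P)$ as $\sum_v\lambda_v$, where $\lambda_v\ge0$ is the conditional divergence of entry $v$ given the earlier entries.

Given $S$, the vector $\sigma(s+h)$ is distributed as $\sigma(s)$ with all entries outside an independent random set $J$ blanked. Position $v$ belongs to $J$ with probability $b^{-(n_v(s+h)-n_v(s))}$. Averaged over the future schedule, this probability is $e^{-h/\omega}$.

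For fixed $J$, the blanked vector lies in $\mathcal G$ with $\nu$-probability one. Its $P$-probability of lying in $\mathcal G$ is therefore at least $e^{-D(\nu_J\|P_J)}$, where the subscripts denote marginals. Since $P$ is a product law, the chain rule and convexity give $D(\nu_J\|P_J)\le\sum_{v\in J}\lambda_v$. Jensen's inequality now proves (7).

For $r\in\mathbb Z$, apply (7) and Markov's inequality from the first time at which $\Lambda_s\le2^r$. The expected number of times $s$ with $2^{r-1}<\Lambda_s\le2^r$ is at most $\sum_{h\ge0}2e^{-h/\omega}\le2(\omega+1)$.

Let $\tau_i'$ be a conditionally independent copy of $\tau_i$ given $S$. Then
$$\mathbf E|\tau_i-\tau_i'|=2\sum_{s\ge0}\mathbf E\big[e^{-\Lambda_s}(1-e^{-\Lambda_s})\big]\le4(\omega+1)\sum_{r\in\mathbb Z}2^re^{-2^{r-1}}\le C.$$
As $\sum_{z\in\mathbb Z}e^{-|z|}<3$, we conclude that
$$H(\tau_i|S)=H(\tau_i|S,\tau_i')\le H(\tau_i-\tau_i')\le\ln3+\mathbf E|\tau_i-\tau_i'|\le C.\qquad∎$$

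Next we divide the redundancy among the positions. A single division works for all times, and this is what keeps the final error bounded. Write $\tau=(\tau_1,\dots,\tau_k)$ and $z_+=\max(z,0)$.

**Lemma 7.** Condition on a schedule. There are numbers $x_v\ge0$ with $\sum_vx_v\le\delta N\ell+H(\tau|U)$ such that, for every integer $s\ge0$,
$$\frac1k\sum_i\mathbf P[\tau_i>s]\ge\frac1{N\ell}\sum_v\Big[\big(1-Kx_vb^{n_v(s)}\big)_+-x_v\Big]-\delta.$$

*Proof.* Let $W_s$ list the triples $(i,\tau_i,U_i)$ with $\tau_i\le s$. It is a function of $Y_s$. Denote
$$A_{v,s}=(W_s,Y_{<v,s}),\qquad A_{v,\infty}=(\tau,U,Z_{<v}),$$
and let $W_{-1}$ and $A_{v,-1}$ be constant. Each $A_{v,s}$ is a function of all the later ones. Define
$$R_{v,s}=\sum_{u=0}^sI(W_u;Y_{v,u}\mid W_{u-1},Y_{<v,u}).$$
By the chain rule, $\sum_vR_{v,s}=H(W_s)$. Letting $s\to\infty$ gives $\sum_vR_{v,\infty}=k\ln M+H(\tau|U)$.

The $u$-th term of $R_{v,s}$ is at most $I(A_{v,u};Y_{v,u}\mid A_{v,u-1})$. The observation $Y_{v,u}$ is a function of $Y_{v,s}$ when $u\le s$, and it is always a function of $Z_v$. Summing separately over $u\le s$ and over $u>s$ gives
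$$R_{v,s}\le I(A_{v,s};Y_{v,s})\le D(Y_{v,s}|A_{v,s}),\tag{8}$$
$$R_{v,\infty}-R_{v,s}\le D(Z_v|A_{v,\infty})-D(Z_v|A_{v,s}).\tag{9}$$

Let $\kappa_v=I(A_{v,\infty};Z_v|X_v)=I(\tau;Z_v|U,Z_{<v})$, so that $\sum_v\kappa_v=H(\tau|U)$. Since $A_{v,\infty}$ determines $X_v$, (6) gives $D(Z_v|A_{v,\infty})=\ln Q+\kappa_v$. Put $d_v=\ln Q+\kappa_v-R_{v,\infty}$. Then
$$\sum_vd_v=N\ell\ln Q-k\ln M=\delta N\ell\ln Q.$$

Adding (8) and (9), and using (6), we obtain
$$0\le D(Z_v|A_{v,s})-D(Y_{v,s}|A_{v,s})\le d_v,\qquad D(Z_v|A_{v,s})-D(X_v|A_{v,s})\le\kappa_v.$$
Set $x_v=(d_v+\kappa_v)/\ln Q$. These numbers satisfy the stated bound on their sum, because $\ln Q>1$. By (8), $R_{v,s}\le D(Z_v|A_{v,s})\le\ln Q+\kappa_v$. Together with Lemma 5, this gives
$$\frac{R_{v,s}}{\ln Q}\le\min\big(Kx_vb^{n_v(s)},\,1+x_v\big)\le1-\big(1-Kx_vb^{n_v(s)}\big)_++x_v.$$

Finally, $H(U|W_s)\le\ln M\sum_i\mathbf P[\tau_i>s]$. Therefore
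$$\sum_vR_{v,s}\ge I(U;W_s)\ge N\ell\ln Q\,\Big(1-\delta-\frac1k\sum_i\mathbf P[\tau_i>s]\Big).$$
The last two displays prove the lemma. ∎

The matching schemes rest on a standard random coding estimate.

**Lemma 8.** Encode one file into $g$ strands by a uniformly random injective map, where $M\le Q^{g\ell-r}$ and $r\ge0$. If the strands are read $n_1,\dots,n_g$ times, the file remains unrecovered with probability at most
$$\frac{2\omega\ell}{r+1}\sum_{j=1}^gb^{-n_j}.$$

*Proof.* Let $z$ be the number of incomplete positions, so that $\mathbf E[z]\le\omega\ell\sum_jb^{-n_j}$. At most $Q^z-1$ wrong words are consistent with the reads, and each is a codeword with probability at most $Q^{-r}$. It thus suffices to show that
$$\min\big(1,(Q^z-1)Q^{-r}\big)\le\frac{2z}{r+1}.$$
This is clear if $z=0$ or $2z\ge r+1$. Otherwise $r>z\ge1$, and $Q^{r-z}\ge1+r-z>(r+1)/2$. ∎

The next theorem solves Problem 1, up to $O(1)$ reads per strand, when $k\le N$ and each file fits in a strand.

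**Theorem 2.** Every $(N,\ell;k,M)$-code satisfies
$$\mathrm{RA}(\mathcal C)\ge N\Big(\log_b\frac1\eta-C\Big).$$
If $k\le N$ and $M\le Q^\ell$, then
$$\mathrm{RA}^*=N\Big(\log_b\frac{\ell}{\rho+1}+O(1)\Big).$$

*Proof.* *Lower bound.* Let $m=\lfloor\log_b(1/\eta)\rfloor$. We may assume that $m\ge1$. Choose the schedule at random, and choose an independent uniform position $v$. By Lemmas 6 and 7, $\mathbf E[x_v]\le C\eta$. So $y=Kx_vb^m$ satisfies $\mathbf E[y]\le C$.

Let $\xi_n$ be the length of time during which $n_v(t)=n$. These variables are independent and exponential with mean one, although $y$ may depend on them. Let $\Gamma=\xi_0+\dots+\xi_{m-1}$. Since $n_v(t)$ is nondecreasing and $(1-z)_+\ge1-\sqrt z$,
$$\sum_{s=0}^{2m-1}\big(1-yb^{n_v(s)-m}\big)_+\ge\int_0^{2m}\big(1-yb^{n_v(t)-m}\big)_+dt\ge\min(\Gamma,2m)-\sum_{n<m}\sqrt y\,\xi_n\,b^{(n-m)/2}.$$
We have $(\Gamma-2m)_+\le(\Gamma-m)^2/(4m)$, so $\mathbf E\min(\Gamma,2m)\ge m-\frac14$. The Cauchy–Schwarz inequality gives $\mathbf E[\sqrt y\,\xi_n]\le C$. Summing Lemma 7 over $0\le s<2m$ now yields
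$$\frac1k\sum_i\mathbf E[\tau_i]\ge m-C-Cm\eta.$$
The product $m\eta$ is bounded and $T_i\ge\tau_i-1$, which proves the first statement. When $k\le N$ we have $\eta\le(\rho+1)/\ell$. This gives the lower bound in the second statement.

*Upper bound.* Let $r=\ell-\log_QM\ge0$, and store each file in its own strand using Lemma 8. Some choice of the map achieves
$$\mathbf E[T_i]\le\sum_{n\ge0}\min\Big(1,\frac{2\omega\ell b^{-n}}{r+1}\Big)\le\log_b\frac{\ell}{r+1}+C.\tag{10}$$
This suffices if $r\ge\rho/2$ or $\rho<4$.

Otherwise $(N-k)\ell=N\rho-kr\ge N\rho/2$. Let $p=\lfloor\rho/4\rfloor\ge1$. The unused strands contain $(N-k)\lfloor\ell/p\rfloor\ge k$ disjoint blocks of $p$ positions, each within one strand. Store in block $i$ the image of strand $i$ under a uniformly random function $\Sigma^\ell\to\Sigma^p$.

A wrong candidate for strand $i$ is consistent with the first read of block $i$ with probability $(\omega/q)^p=Q^{-r'}$, where $r'+1\ge c(\rho+1)$. The proof of Lemma 8 applies with $r'$ in place of $r$. Waiting for that first read adds at most one to (10). ∎

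The upper bound holds for every file, so the theorem also determines the cost of the slowest file. It covers redundancy inside the strands as well as extra parity strands.

The case $N=k=1$ shows how much can be gained over the erasure decoding analyzed in [1].

**Corollary 1.** Let $1\le r\le\ell$ be an integer. Every code with $Q^r$ codewords on a single strand needs at least $E(\ell,\omega;r)-C$ reads on average.

*Proof.* By Markov's inequality, fewer than $r$ positions are complete after $n$ reads with probability at most $\omega\ell b^{-n}/(\ell-r+1)$. Hence $E(\ell,\omega;r)\le\log_b\frac{\ell}{\ell-r+1}+C$. Apply Theorem 2 with $\rho=\ell-r$. ∎

## V. Results for Files of Several Strands

Let $N=gk$ for an integer $g\ge1$, so that $\eta=\delta+1/(g\ell)$. Among many strands, some receive unusually few reads. The next lemma shows that no encoding lets large files avoid them. It is proved in Appendix B.

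**Lemma 9.** If $\delta\le1/2$, then for every code and all integers $s\ge1$ and $m\ge0$,
$$\frac1k\sum_i\mathbf P[T_i\le s]\le\frac{C}{\pi_m(s)}\Big(\eta b^m+\frac1g\Big).$$

Choosing $m$ optimally determines the leading term of the cost.

**Theorem 3.** Let $N=gk$. As $\eta\to0$, uniformly in $g,k,\ell,M$,
$$\mathrm{RA}^*=(1+o(1))\,Nt^*,\qquad t^*\triangleq\inf_{0<\lambda\le1}\frac{(1-\lambda)\ln g+\lambda\ln(1/\eta)}{1-b^{-\lambda}}.$$

*Proof.* Write $\alpha=\ln g$ and $\beta=\ln(1/\eta)$. Then $\beta/\ln b\le t^*\le\omega\beta$.

Encode each file into its own $g$ strands, using Lemma 8 with $r=\delta g\ell$. For $0<\lambda\le1$ and $z_j\ge0$ we have $\min(1,\sum_jz_j)\le\sum_jz_j^\lambda$. Averaging over the Poisson read counts therefore gives
$$\mathbf P[T_i>t]\le2\omega\exp\big((1-\lambda)\alpha+\lambda\beta-t(1-b^{-\lambda})\big).$$
Integrating the minimum of this bound and one, we obtain
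$$\frac{\mathrm{RA}^*}{N}\le\frac{(1-\lambda)\alpha+\lambda\beta+1+\ln(2\omega)}{1-b^{-\lambda}}.\tag{11}$$

If $\alpha\le\sqrt\beta$, take $\lambda=\beta^{-1/4}$. By (11) and Theorem 2, both $\mathrm{RA}^*/N$ and $t^*$ equal $(1+o(1))\beta/\ln b$.

Assume now that $\alpha>\sqrt\beta$ and $\beta\ge1$. Then $(1-\lambda)\alpha+\lambda\beta\ge\sqrt\beta$, so (11) gives $\mathrm{RA}^*\le(1+o(1))Nt^*$.

For the lower bound, let $\lambda$ attain the infimum, which is possible since $\alpha>0$. Put $y=b^{-\lambda}\in[1/2,1)$ and $\Phi=1-y+y\ln y$. Optimality gives $\beta-\alpha\le t^*y\ln b$, with equality if $\lambda<1$. Combining this with $(1-\lambda)\alpha+\lambda\beta=t^*(1-y)$ gives, in both cases,
$$t^*\Phi\le\alpha,\qquad t^*(\Phi+y\ln b)=\beta.$$

Fix $\zeta\in(0,1)$, and take $s=\lfloor(1-\zeta)t^*\rfloor$ and $m=\lfloor ys\rfloor$. Stirling's formula gives $\pi_m(s)\ge cs^{-1/2}e^{-s\Phi}$. By Lemma 9,
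$$\frac1k\sum_i\mathbf P[T_i\le s]\le C\sqrt\beta\,\big(e^{-\zeta\beta}+e^{-\zeta\alpha}\big)\to0.$$
Hence $\mathrm{RA}^*\ge(1-\zeta-o(1))Nt^*$ for every $\zeta$. ∎

The formula has a transition at an explicit file size.

**Corollary 2.** Let $\eta<1$. For $g=1$ we have $t^*=\ln(1/\eta)/\ln b$. The largest possible value $t^*=\omega\ln(1/\eta)$ is attained if and only if
$$g\ge(1/\eta)^{1-(\omega-1)\ln b}.$$

*Proof.* The first claim follows by letting $\lambda\to0$. For the second, the function $(1-\lambda)\alpha+\lambda\beta-\omega\beta(1-b^{-\lambda})$ is convex and vanishes at $\lambda=1$. It is nonnegative on $(0,1]$ exactly when its derivative at $1$, namely $\beta-\alpha-(\omega-1)\beta\ln b$, is nonpositive. ∎

**Example 2.** Consider pairs of nucleotides, where $q=4$ and $\omega=2$. As $\eta\to0$, retrieving a file of one strand requires a coverage of $(1/\ln2+o(1))\ln(1/\eta)$ reads per stored strand. Once a file spans at least $(1/\eta)^{1-\ln2}$ strands, the coefficient $1/\ln 2\approx1.44$ becomes $2$. To first order, retrieving one such file then costs the same coverage as retrieving any larger file with the same value of $\eta$.

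## Appendix A

*Proof of Lemma 1.* (a) Let $j<\omega$. Conditioning on the absence of letter $j+1$ amounts to redrawing each of its occurrences among the other letters. This can only help the letters $1,\dots,j$ to appear. So $c_n(j)-c_n(j+1)\ge b^{-n}c_n(j)$, and (a) follows by induction.

(b) Let $j<\omega$, and let $V$ be the number of missing letters after $n$ reads. Then $\mathbf E[V]=\omega b^{-n}$. The function $w(z)=\binom{\omega-z}{j}/\binom\omega j$ is nonincreasing, and $\mathbf E[w(V)]=c_n(j)$. Therefore
$$c_n(j)-c_n(j+1)=\frac{\mathbf E[Vw(V)]}{\omega-j}\le\frac{\omega b^{-n}}{\omega-j}\,c_n(j).$$
Conditioning on the first read gives
$$c_{n+1}(j+1)=c_n(j)-\frac{\omega-j-1}{\omega}\big(c_n(j)-c_n(j+1)\big)\ge p_nc_n(j).$$
Since $p_n$ increases with $n$, iteration and (a) give $c_{n+\omega-j}(\omega)\ge p_n^{\omega-j}c_n(j)\ge c_n(j)^{\omega/j}$.

(c) This follows from $c_n(j)=\sum_{s=0}^j(-1)^s\binom js(1-s/\omega)^n$. ∎

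The *$i$-shadow* of a family consists of all $i$-subsets of its members. We use two classical facts about families of $\omega$-sets, valid for every $i\le\omega$.

- Among families of a given size, an initial segment of the colexicographic order has the smallest $i$-shadow (Kruskal and Katona [18], [19]).
- A family of size $\binom x\omega$, with $x\ge\omega$ real, has an $i$-shadow of size at least $\binom xi$ (Lovász [20]).

*Proof of Lemma 3.* Let $m_i$ be the number of $i$-subsets of $[q]$ all of whose $\omega$-supersets lie in $F$. We claim that
$$m_i\le\binom{q-j}{i-j}^{1-\phi}\binom{q-j-1}{i-j-1}^{\phi}\qquad(0\le i\le\omega).\tag{12}$$
This implies the lemma. Indeed, the set $O$ of observed letters is uniform given its size, so
$$\mathbf P[B_n\subseteq F]=\sum_i\mathbf P[|O|=i]\frac{m_i}{\binom qi},\qquad\sum_i\mathbf P[|O|=i]\frac{\binom{q-j}{i-j}}{\binom qi}=\mu_jc_n(j).$$
The second identity also holds for $j+1$, and Hölder's inequality gives the required bound.

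The sets counted by $m_i$ are those outside the $i$-shadow of $\Sigma\setminus F$. To prove (12), we may thus assume that $F$ is a final segment of the colexicographic order. As $\mu(F)\le\mu_j$, all its members contain the $j$ largest letters. Since $q>\omega$, so does every set counted by $m_i$. Deleting these letters reduces (12) to the case $j=0$, now with $q>\omega\ge1$.

It remains to show that $\mu(F)=(\omega/q)^\phi$ implies $m_i/\binom qi\le(i/q)^\phi$. This is clear for $i=0$, so let $i\ge1$. Write $|\Sigma\setminus F|=\binom{q-d}{\omega}$ with real $d\in[1,q-\omega]$. For $0\le s<\omega$, define $z_s\ge1$ by
$$1-\frac d{q-s}=\Big(1-\frac1{q-s}\Big)^{z_s}.$$
The ratio $\ln(1-dy)/\ln(1-y)$ is nondecreasing on $(0,1/d)$. This holds because both functions vanish at zero and the ratio of their derivatives, $d(1-y)/(1-dy)$, is nondecreasing. So $z_s$ is nondecreasing in $s$.

Define $z$ by $1-\mu(F)=(1-\omega/q)^z$. It is the average of all the $z_s$ with weights $-\ln(1-\frac1{q-s})$. It is therefore at least the corresponding average over $s<i$. Lovász's bound gives
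$$1-\frac{m_i}{\binom qi}\ge\prod_{s<i}\Big(1-\frac d{q-s}\Big)\ge\Big(1-\frac iq\Big)^z.$$

We finish by showing that $f(y)=y^\phi+(1-y)^z-1$ is nonnegative on $[0,\omega/q]$. If $\phi=1$, then $z=1$ and $f=0$. Otherwise $z>1$, and $f'$ has the sign of $\phi/z-y^{1-\phi}(1-y)^{z-1}$. By strict log-concavity of the last product, $f'$ has at most two zeros in $(0,1)$. Since $f$ vanishes at $0$, $\omega/q$ and $1$, Rolle's theorem excludes any other zero. Finally, $f$ is positive just to the right of zero. ∎

## Appendix B

*Proof of Lemma 9.* We use the notation of Section IV at time $s$. Let $\mathcal R=\{i:\tau_i\le s\}$ and $W=(\mathcal R,U_{\mathcal R})$. Since $T_i\le s$ implies $i\in\mathcal R$, it suffices to bound $\mathbf E|\mathcal R|$.

For laws on $\Sigma$, let $h(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2\le2$, and let $\mu$ be the uniform law. We use the inequalities
$$h(P,P')\le D(P\|P'),\qquad D(P\|\mu)\le4Qh(P,\mu),\qquad h(P,\mu)\le2h(P',\mu)+2h(P,P').$$
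Let $P_v$ be the conditional law of $X_v$ given $(S,W,X_{<v})$, and put $e_v=h(P_v,\mu)$. The chain rule gives
$$\mathbf E|\mathcal R|\ln M\le I(X;W|S)\le\sum_v\mathbf ED(P_v\|\mu)\le4Q\,\mathbf E\sum_ve_v.\tag{13}$$

*Positions with $m$ reads.* Fix the schedule, and let $A_v=(W,Z_{<v})$. Since $W$ is a function of $Y_s$,
$$\sum_vD(Z_v|A_v)=\delta N\ell\ln Q+H(W),\qquad\sum_vD(Y_{v,s}|A_v)\ge D(Y_s|W)\ge H(W).$$
By (6),
$$\sum_v\big(D(Z_v|A_v)-D(X_v|A_v)\big)\le\sum_vI(W;Z_v|U,Z_{<v})=H(W|U)\le k.$$
Also $D(X_v|W,X_{<v})\le D(Z_v|A_v)$. Applying Lemma 5 and averaging over the schedule gives
$$\mathbf E\sum_{v:\,n_v(s)=m}e_v\le Cb^m\eta N\ell.\tag{14}$$

*Comparison with fixed sets of files.* For a fixed $J\subseteq[k]$, let $P_v^J$ be the conditional law of $X_v$ given $(U_J,X_{<v})$, and put $e_v^J=h(P_v^J,\mu)$. These are functions of $U$ alone. Let $\theta_J=\mathbf P[\mathcal R=J\mid S,U_J]$. As $U$ and $S$ are independent,
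$$\mathbf P[X=x\mid S,U_J,\mathcal R=J]\le\mathbf P[X=x\mid U_J]/\theta_J.$$
Moreover, $\mathbf E[1/\theta_{\mathcal R}]\le2^k$, since each value $J$ contributes at most one. The chain rule and Jensen's inequality yield
$$\mathbf E\sum_vh(P_v,P_v^{\mathcal R})\le\mathbf E\sum_vD(P_v\|P_v^{\mathcal R})\le\mathbf E\ln\frac1{\theta_{\mathcal R}}\le k.\tag{15}$$

*Randomness of the schedule.* Let $\chi_j$ indicate that strand $j$ has exactly $m$ reads. These indicators are independent of each other and of $U$, and have mean $\pi=\pi_m(s)$. Let $w_j^J\in[0,1]$ be the sum of $e_v^J/(2\ell)$ over the positions of strand $j$.

For $w\in[0,1]$ we have $\mathbf E[e^{-w\chi_j}]\le e^{-\pi w/2}$. Consequently,
$$\mathbf E\max_J\sum_j\Big(\frac\pi2-\chi_j\Big)w_j^J\le\ln\sum_J\mathbf E\exp\sum_j\Big(\frac\pi2-\chi_j\Big)w_j^J\le k.$$
Taking $J=\mathcal R$, we obtain
$$\frac\pi2\,\mathbf E\sum_ve_v^{\mathcal R}\le\mathbf E\sum_{v:\,n_v(s)=m}e_v^{\mathcal R}+2k\ell.$$
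By (15), exchanging $e_v^{\mathcal R}$ and $e_v$ in either expected sum costs at most a factor $2$ and an additive $2k$. Together with (13) and (14), this gives
$$\mathbf E|\mathcal R|\ln M\le\frac C\pi\big(b^m\eta N\ell+k\ell\big).$$
Dividing by $k\ln M\ge N\ell/2$ proves the lemma. ∎
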